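# Approaching the Efficient Frontier of a Probabilistic Bicriteria Model with Disruptions

Claude

*Autonomous unpublished manuscript*

We ask how close a tractable convex approximation can come to the cost–risk frontier of a multiperiod model with one disruption at a random time. A plan is *$\rho$-close* if it costs no more than the best plan of risk $\epsilon$ and has risk at most $\rho\epsilon$. The model has $T$ periods, convex data on compact domains, $n$ variables per period in the random constraint, and $m$ constraints coupling the periods. Naive constraint sampling is known to give $\rho=O(nT)$. We show that, in the worst case and for small $\epsilon$, no stratification improves this order, and the square-root allocation can be exponentially worse. We then construct one sampled convex program, of expected size polynomial in $T$ and $1/\epsilon$, whose rounded solution has $\rho=O\big((m+1)(1+n/\ln T)\big)$ with any fixed confidence. This order is optimal among methods of polynomial effort when costs are accessed through an oracle, $1\le m\le T^{1-\gamma}$ for fixed $\gamma>0$, and the dimensions are polynomial in $T$.

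Key words: programming, stochastic: probabilistic constraints; programming: multiple criteria; analysis of algorithms

---

## 1. Introduction

A planner who weighs cost against the chance of failure wants a plan on the efficient frontier. Finding one is a nonconvex problem, and so it is common to solve a convex surrogate. Rengarajan, Dimitrov and Morton (2013) do this for a system that suffers a disruption of random time and magnitude. They prove that stratifying the sampled constraints by the time of the disruption reduces the number of observations needed to guarantee a given risk. In their experiments, stratification also moves the solution toward the frontier.

They give no bound on the remaining distance. This suggests a question: *Does the single-disruption structure let a convex approximation come provably closer to the frontier, and if so, how close?* We find that it does, although stratification alone does not suffice. The distance is governed by the number of constraints that link the periods, and it need not grow with the horizon.

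> **Example 1.** An agency positions $n$ kinds of perishable relief supplies in each of $T$ weeks. Its purchases draw on $m$ resources, such as funds and flight hours, that must last the season. One storm strikes, in a random week and with random severity. The agency trades cost against the probability of a shortfall. Here $T$ may be large while $n$ and $m$ are small.

### 1.1. Related Work

Calafiore and Campi (2005) and Campi and Garatti (2008) bound the risk of a solution obtained by constraint sampling. Nemirovski and Shapiro (2006) use independent replications of the sampled program to bound the optimal cost from below. Together these ideas give a factor $\rho$ of the order of the total dimension, here $nT$. Repeated sampling gains a logarithmic factor, as in Kearns and Li (1993) and Berman and Karpinski (2002), and we use this device.

Schildbach et al. (2013) reduce sample sizes for constraints that involve few variables. Kariotoglou et al. (2016) and Frick et al. (2019) divide a risk budget among such constraints so as to reduce computation. Garatti et al. (2026) certify several risks jointly. These results concern risk and effort, and they do not bound the distance to the frontier.

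Discarding sampled constraints optimally approaches the frontier, but requires solving a combinatorial problem (Luedtke and Ahmed 2008, Campi and Garatti 2011). Ono and Williams (2008) adjust a risk allocation iteratively to lower cost. For covering problems, Xie and Ahmed (2020) obtain constant factors by relaxing both criteria, and Jiang and Xie (2022) bound the loss in cost. We allow general convex data and no loss in cost.

Our program uses the convex hull formulation of a disjunction (Balas 1998, Ceria and Soares 1999) and Shapley–Folkman rounding (Aubin and Ekeland 1976, Udell and Boyd 2016). Applied directly, that rounding needs the convex envelopes of the risk functions. It also incurs an additive error of the order of the $m+1$ largest disruption probabilities, which may far exceed $\epsilon$.

Our lower bounds hide a random set from an oracle algorithm, as in Svitkina and Fleischer (2011). They also use the neighborliness of the moment curve (Gale 1963) and the multiplication of gaps by composition (Arora et al. 1997).

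### 1.2. Main Contributions

1. For every distribution of the disruption time with full support and small enough $\epsilon$, every allocation rule has worst-case factor $\Omega(nT)$. This holds even for adaptive rules and with no coupling constraints.

2. We give a convex program that chooses its own allocation of risk and attains the factor $O\big((m+1)(1+n/\ln T)\big)$. For fixed $n$ and $m$ this is a constant, whereas the general guarantees described above are nearly linear in $T$.

3. We prove a matching lower bound in an oracle model, for $1\le m\le T^{1-\gamma}$ and polynomially bounded dimensions. In particular, the effects of $m$ and $n$ multiply.

4. For inventory coupling with a fixed number of state variables, we obtain a factor that does not grow with $T$, up to a small error in the balance equations. We also treat several disruptions.

Section 2 states the model, and Section 3 examines stratification. Sections 4 and 5 give the upper and lower bounds, Section 6 gives the extensions, and Section 7 concludes. All proofs are in the supplement that follows the references.

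## 2. The Single-Disruption Model

### 2.1. Formulation and Assumptions

A *plan* is a vector $x=(x_1,\dots,x_T)$ satisfying

$$\sum_{t=1}^T g_t(x_t)\le b,\qquad x_t\in D_t,\quad t=1,\dots,T, \tag{1}$$

where $b\in\mathbb R^m$. Its cost is $h(x)=\sum_t h_t(x_t)$. Each $D_t$ is compact and convex, and $h_t$ and the components of $g_t$ are continuous and convex on $D_t$.

The disruption occurs in period $t$ with known probability $p_t>0$, where $\sum_tp_t=1$. It then has magnitude $\tilde\delta_t$, which we can sample, and the plan fails if $f_t(x_t,\tilde\delta_t)>0$. The risk is

$$V(x)=\sum_{t=1}^Tp_tV_t(x_t),\qquad V_t(x_t)=\mathbb P\big(f_t(x_t,\tilde\delta_t)>0\big).$$

**Assumption 1.** We have $f_t(x_t,\delta)=\varphi_t(A_tx_t,\delta)$, where the matrix $A_t$ has $n$ rows and $\varphi_t(\cdot,\delta)$ is convex and lower semicontinuous.

Thus $n$ counts only the variables needed to define $f_t$. As is customary, we assume that the functions and solution maps below are measurable. Ties in a convex program are broken by least Euclidean norm.

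### 2.2. Distance to the Frontier

Fix $\epsilon>0$ such that some plan has risk at most $\epsilon$. The frontier is traced by

$$z^*(\epsilon)=\min\{h(x): x\text{ is a plan},\ V(x)\le\epsilon\}.$$

The minimum is attained because $V$ is lower semicontinuous, by Fatou's lemma.

**Definition 1.** A plan $x$ is *$\rho$-close* if $h(x)\le z^*(\epsilon)$ and $V(x)\le\rho\epsilon$.

Given $N_t$ observations of $\tilde\delta_t$ for each $t$, the program $\mathcal{RP}^{\mathbf N}$ minimizes $h$ subject to (1) and to $f_t(x_t,\delta)\le0$ at every observation $\delta$ from period $t$. Naive sampling draws the period of each observation from $p=(p_1,\dots,p_T)$. The following benchmark restates known results in our terms.

**Theorem 1.** *Under naive sampling with a Poisson number of observations of mean $1/(4\epsilon)$, with probability at least $1/2$ the program $\mathcal{RP}^{\mathbf N}$ is feasible and its solution is $6(nT+2)$-close.*

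## 3. The Limits of Stratified Sampling

An *allocation rule* draws observations one at a time, stops after finitely many, and solves $\mathcal{RP}^{\mathbf N}$ with all of them. In choosing periods and deciding when to stop, it may use the past observations, randomization, and full knowledge of the instance.

**Theorem 2.** *Fix $n$, $T$, $p$ and $\rho\ge1$.*

*(a) If $\epsilon\le T\min_tp_t/(2\rho+1)$, there is an instance with linear costs and $m=0$ on which every allocation rule returns a $\rho$-close plan with probability at most*

$$\exp\Big(-\frac{nT}{4\rho+2}\Big).$$

*(b) If $s\ne t$ and $\epsilon\le\min\{p_t,\,p_s/(2\rho)\}$, there is an instance with linear costs and $m=0$ on which every deterministic allocation $\mathbf N$ returns a $\rho$-close plan with probability at most*

$$2\rho\,\frac{p_t(N_s+1)}{p_s(N_t+1)}.$$

By part (a), no stratification improves the order in Theorem 1. Even the best of $Q$ runs needs $4\rho+2\ge nT/\ln(2Q)$ to succeed with probability $1/2$.

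The allocation of Rengarajan et al. has $N_t+1\propto p_t^{1/2}$, for which the bound in (b) is $2\rho(p_t/p_s)^{1/2}$. Under their geometric distribution $p_t\propto q^t$, a success probability of $1/2$ for all instances and all small $\epsilon$ therefore requires $\rho\ge q^{-(T-1)/2}/4$. Their savings in sample size hold for every instance, but the improved proximity they observe depends on the instance.

## 4. A Convex Approximation That Allocates Risk

The program $\mathcal{RP}^{\mathbf N}$ must honor every observation, including those that an efficient plan would ignore. We instead offer each period many batches of observations. Smaller batches carry higher prices, which are paid from a common risk budget.

### 4.1. Priced Batches

Fix $\beta\in(0,1/2]$ and $\kappa\ge1$, and let

$$\Lambda=\ln\frac{2T}\beta,\qquad L=\lceil e^\kappa\Lambda\rceil,\qquad H=\Big(\sum_{t=1}^Tp_t^{1/2}\Big)^2,\qquad \alpha_t=\max\Big\{\Big(\frac{p_t}H\Big)^{1/2},\frac1T\Big\}.$$

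For each period $t$ and each $j=0,\dots,\lceil\log_2(1/\alpha_t)\rceil$, create $L$ batches with price $2^{-j}\epsilon$. Let $I_t$ index the batches of period $t$, let $I=\bigcup_tI_t$, and let $\pi_i$ be the price of batch $i$.

Batch $i\in I_t$ holds a Poisson number, with mean $\kappa p_t/\pi_i$, of i.i.d. observations of $\tilde\delta_t$. Batches are independent. Define

$$C_i=\{u\in D_t: f_t(u,\delta)\le0\text{ for every }\delta\text{ in batch }i\}.$$

For a compact convex set $C$, possibly empty, let $\hat C=\{(0,0)\}\cup\{(yu,y):u\in C,\ 0<y\le1\}$. This set is compact and convex. The functions $y\,h_t(w/y)$ and $y\,g_t(w/y)$, taken as zero at $y=0$, are continuous and convex on $\hat D_t$. Hence the following is a convex program:

$$\begin{aligned}
\mathcal{HP}:\qquad\min_{w,y}\quad&\sum_{t=1}^T\sum_{i\in I_t}y_i\,h_t(w_i/y_i)\\
\text{s.t.}\quad&\sum_{t=1}^T\sum_{i\in I_t}y_i\,g_t(w_i/y_i)\le b,\\
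&\sum_{i\in I}\pi_iy_i\le4\epsilon,\\
&\sum_{i\in I_t}y_i=1,\quad t=1,\dots,T,\\
&(w_i,y_i)\in\hat C_i,\quad i\in I.
\end{aligned}$$

It is a linear program when the data are linear.

**Algorithm 1**

*Step 1.* Draw the batches and solve $\mathcal{HP}$. For each $i$ with $y_i>0$, set $u_i=w_i/y_i$. Discard the other batches.

*Step 2.* Over the remaining batches, find a basic optimal solution of

$$\min_{\theta\ge0}\Big\{\sum_{t}\sum_{i\in I_t}\theta_ih_t(u_i):\ \sum_t\sum_{i\in I_t}\theta_ig_t(u_i)\le b,\ \ \sum_i\pi_i\theta_i\le4\epsilon,\ \ \sum_{i\in I_t}\theta_i=1\ \ \forall t\Big\}. \tag{2}$$

*Output.* $\bar x_t=\sum_{i\in I_t}\theta_iu_i$, for $t=1,\dots,T$.

### 4.2. A Bound That Does Not Grow with the Horizon

**Theorem 3.** *With probability at least $1-\beta$, the program $\mathcal{HP}$ is feasible and $\bar x$ is a $\rho$-close plan, where*

$$\rho=(m+5)\Big(2+\frac{2n+6\Lambda}\kappa\Big). \tag{3}$$

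*There are at most $T(1+\lceil\log_2T\rceil)L$ batches, and the expected number of observations is at most $4\kappa LH/\epsilon$. In particular, $\kappa=\Lambda$ gives $L=\lceil2T\Lambda/\beta\rceil$ and*

$$\rho=(m+5)\Big(8+\frac{2n}{\ln(2T/\beta)}\Big). \tag{4}$$

Since $H\le T$, the bound (4) uses a number of observations polynomial in $T$, $1/\beta$ and $1/\epsilon$. At the other extreme, $\kappa=1$ gives $\rho=O\big((m+1)(n+\Lambda)\big)$ with $O(\Lambda H/\epsilon)$ observations. The quantity $H$ is the one that governs optimal stratification in Rengarajan et al., and it is bounded in $T$ for a geometric distribution.

The parameter $\kappa$ counters a selection effect. Program $\mathcal{HP}$ favors batches that happen to be lenient, which produces the term $\Lambda$ in (3). Larger batches dilute this effect, and replication ensures that some batch still admits the efficient plan.

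## 5. A Matching Lower Bound

We now ask whether any tractable method improves on (4). Suppose that each $h_t$ is the maximum of finitely many affine *pieces*, possibly exponentially many, which are hidden from the method. Everything else is known, including the distributions and a bound on $|h_t|$.

A *query* with $q$ variables minimizes a known continuous convex function over a known compact convex set, subject to finitely many constraints $y\,h_t(w/y)\le z$. Here $(w,y)\in\hat D_t$ and $z$ are known affine functions of the variables. Each such constraint amounts to one linear inequality per piece.

The oracle returns the solution or reports infeasibility. It also reveals a *certificate*: at most $q+1$ pieces that by themselves lead to the same answer. Certificates exist by Helly's theorem, as in the proof of Lemma 8. A method must work for every valid choice of certificates.

The *effort* of a method is the sum of $q+1$ over its queries. Sampling, randomization and all other computation are free. Evaluating a cost and a subgradient is a query with $q=1$. Program $\mathcal{HP}$, written with one epigraph variable per batch, is a single query.

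**Theorem 4.** *Let $n\ge1$, $1\le m<T$ and $Q\ge1$. Put $\tau=\ln(4Q+4)$ and*

$$\rho_0=\max\Big\{1,\frac m{2\lceil\tau/\ln(T/m)\rceil}\Big\}\cdot\max\Big\{1,\frac n{2\lceil\tau/\ln2\rceil}\Big\}.$$

*For every method of effort at most $Q$ and every $\rho<\rho_0$, there are an instance, a risk level and a valid oracle for which the method returns a $\rho$-close plan with probability at most $1/4$. The instance has $\dim(x_t)\le\max\{n+1,m\}$.*

Theorems 3 and 4 together answer our question.

**Corollary 5.** *Fix $\gamma\in(0,1)$, $c\ge1$ and $C\ge c+3$. Let $1\le m\le T^{1-\gamma}$ and $1\le n\le T^c$, and consider the instances with these parameters and $\dim(x_t)\le T^c+1$. For large $T$, the best factor that a method of effort at most $T^C$ can guarantee with probability $1/2$ is*

$$\Theta\Big(m\Big(1+\frac n{\ln T}\Big)\Big),$$

*with constants depending only on $\gamma$ and $C$.*

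**Remark.** Theorem 4 needs no complexity-theoretic assumption. It does not assert hardness for costs whose pieces are listed explicitly.

## 6. Extensions

### 6.1. Inventory Coupling

The inventory examples of Rengarajan et al. have balance equations in every period. Then $m$ is of order $T$, and (4) is of little use. To treat such systems, replace the coupling constraint in (1) by

$$F_tx_t=E_{t+1}x_{t+1},\qquad t=1,\dots,T-1, \tag{5}$$

where the linear maps $E_t,F_t:D_t\to[0,1]^k$ give the opening and closing inventories.

**Theorem 6.** *Consider the model with coupling (5).*

*(a) Let $G\ge1$ be an integer, and draw the batches of Section 4.1 with $\kappa=\Lambda+k\ln G$. By solving $|I|G^{2k}$ single-period convex programs and one shortest-path problem, we obtain with probability at least $1-\beta$ a point $x\in\prod_tD_t$ such that*

$$h(x)\le z^*(\epsilon),\qquad V(x)\le\Big(32+\frac{8n}\kappa\Big)\epsilon,\qquad \|F_tx_t-E_{t+1}x_{t+1}\|_\infty\le\frac1G\quad\forall t<T.$$

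*(b) Let $R$ be even, $d\ge1$ and $T=R^d$, and suppose $j=\lceil\log_2(4Q+4)\rceil\le R/2$. For $\rho<(R/(2j))^d$, no method of effort at most $Q$ returns a $\rho$-close plan, satisfying (5) exactly, with probability above $1/4$ on all instances with $n=1$ and $k=Rd$.*

For fixed $k$, the number of programs in (a) is polynomial in $T$, $G$ and $1/\beta$. The first example of Rengarajan et al., with its variables bounded and scaled, has $k=n=1$. There a balance error can be absorbed by producing more or by shelving the surplus. This leaves the risk unchanged and adds cost $O(1/G)$ per period.

Part (b) shows that $k$ cannot simply replace $m$ in (4). Fix an integer $a\ge2$, take $R=2d^a$, and let $Q$ be polynomial in $T$. Then $k=O\big((\ln T)^{a+1}\big)$, while the lower bound is $T^{1-1/a-o(1)}$.

### 6.2. Multiple Disruptions

Return to coupling (1). Suppose that at most $\ell$ periods are disrupted, with arbitrary dependence, and that the plan fails if $f_t>0$ in some disrupted period. Let $\mu_t>0$ be the known probability that period $t$ is disrupted. Let $\tilde\delta_t$ have the conditional law of its magnitude, and put $\mu=\sum_t\mu_t$.

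**Corollary 7.** *Run Algorithm 1 with $p_t=\mu_t/\mu$ and risk level $\ell\epsilon/\mu$. With probability at least $1-\beta$, it returns a plan that is $\ell\rho$-close at level $\epsilon$ in the multiple-disruption model, with $\rho$ as in (3). The expected number of observations is at most $4\kappa LT/\epsilon$.*

No enumeration of the $\binom T\ell$ disruption patterns is needed.

## 7. Conclusion

Stratification saves observations, but in the worst case it leaves the solution a factor of order $nT$ from the efficient frontier. A convex program that selects among priced batches reduces this factor to order $(m+1)(1+n/\ln T)$. In the oracle model and parameter range of Corollary 5, that order cannot be improved. We have not optimized the constants or tested the method numerically, so its value at short horizons remains to be determined.

---

# Supplement

Throughout, $x^*$ is a fixed plan attaining $z^*(\epsilon)$.

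## Technical Lemmas

We use Helly's theorem in this form: if finitely many convex subsets of $\mathbb R^s$ have no common point, then some $s+1$ or fewer of them have none.

The first lemma is a version of the known risk bounds of Campi and Garatti (2008) and Schildbach et al. (2013). We include a proof that covers infeasible and degenerate programs, using a hold-out argument like that of Bousquet et al. (2020).

**Lemma 8.** *Let $W$ be a compact convex subset of a Euclidean space, $\phi$ a continuous convex function on $W$, and $B$ a linear map into $\mathbb R^s$. Let $K(\delta)\subseteq\mathbb R^s$ be convex, with $\{w\in W:Bw\in K(\delta)\}$ closed, and put $v(w)=\mathbb P(Bw\notin K(\tilde\delta))$. Draw a Poisson number, with mean $\lambda$, of i.i.d. observations $\delta^i$. Let $\tilde w$ minimize $\phi$ over $\{w\in W:Bw\in K(\delta^i)\ \forall i\}$. Then, for $\eta>0$,*

$$\mathbb P\big(\text{the program is feasible and }v(\tilde w)>\eta\big)\le2^se^{-\lambda\eta/2}.$$

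*Proof.* Fix a sample for which the program is feasible. Let $U$ be the set of $w\in W$ for which $(\phi(w),\|w\|)$ is lexicographically smaller than $(\phi(\tilde w),\|\tilde w\|)$. This set is convex, because $\phi$ and the norm are convex.

The sets $BU,K(\delta^1),K(\delta^2),\dots$ have no common point, so some $s+1$ or fewer have none. This subfamily includes $BU$, since the other sets share $B\tilde w$. Hence there is a set $J$ of at most $s$ observations such that every subsample containing $J$ has solution $\tilde w$.

Color the observations red or blue by fair coin tosses, and let $\mathcal E$ be the event in the lemma. Given a sample in $\mathcal E$, the set $J$ is entirely red with probability at least $2^{-s}$. In that case the red program has a solution with $v>\eta$ that satisfies every blue constraint.

The two color classes are independent Poisson samples of mean $\lambda/2$. Given the red sample, a point with $v>\eta$ satisfies every blue constraint with probability at most $e^{-\lambda\eta/2}$. Therefore $2^{-s}\mathbb P(\mathcal E)\le e^{-\lambda\eta/2}$. □

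**Lemma 9.** *With probability at least $1-\beta/2$, there are batches $i(t)\in I_t$ such that $x_t^*\in C_{i(t)}$ for all $t$ and $\sum_t\pi_{i(t)}\le4\epsilon$.*

*Proof.* Let $r_t=p_tV_t(x^*_t)$, so that $\sum_tr_t\le\epsilon$. Let $\pi(t)$ be the smallest price offered in period $t$ that is at least $r_t$. It exists because the price $\epsilon$ is offered. Either $\pi(t)<2r_t$, or $\pi(t)$ is the lowest price, which is at most $\alpha_t\epsilon$. Since $\sum_t\alpha_t\le2$, we have $\sum_t\pi(t)\le4\epsilon$.

A batch of price $\pi(t)$ admits $x_t^*$ with probability $\exp(-\kappa r_t/\pi(t))\ge e^{-\kappa}$. All $L$ such batches reject it with probability at most $\exp(-Le^{-\kappa})\le\beta/(2T)$. Summing over $t$ completes the proof. □

**Lemma 10.** *Let $\mathcal I_0$ be an instance in which every $h_t$ has the zero function as a piece. Form a random instance $\mathcal I$ by deleting nonzero pieces, each fixed piece being deleted with probability at most $1/(4Q+4)$. Suppose that*

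*(i) every zero-cost plan of $\mathcal I_0$ has risk at least $\rho_1\epsilon$, and*

*(ii) every realization of $\mathcal I$ has a zero-cost plan of risk at most $\epsilon$.*

*Then, for every $\rho<\rho_1$ and every method of effort at most $Q$, there are a realization of $\mathcal I$ and a valid oracle for which the method returns a $\rho$-close plan with probability at most $1/4$.*

*Proof.* Fix an oracle for $\mathcal I_0$. Let the oracle for $\mathcal I$ give the same reply whenever no piece of the certificate has been deleted, and any valid reply otherwise. This is valid: the certificate and the full family of pieces give the same answer, and hence so does every family between them.

Fix the method's random choices, including its samples, and run it on $\mathcal I_0$. Record the at most $Q$ pieces revealed. If the output is a plan of positive cost, also record one piece that is positive there.

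With probability at least $3/4$, no recorded piece is deleted. The run on $\mathcal I$ then gives the same output. That output is not a plan, or has positive cost in $\mathcal I$, or has risk at least $\rho_1\epsilon$ by (i). By (ii), $z^*(\epsilon)=0$ in $\mathcal I$, so the output is not $\rho$-close. Thus the success probability, averaged over $\mathcal I$, is at most $1/4$, and the claim follows. □

## Proof of Theorem 1

*Proof.* The plan $x^*$ satisfies all sampled constraints with probability at least $e^{-1/4}>3/4$. The program is then feasible, with value at most $z^*(\epsilon)$.

Apply Lemma 8 with $Bx=(A_1x_1,\dots,A_Tx_T)$ and $s=nT$. The program is feasible with risk above $6(nT+2)\epsilon$ with probability at most $2^{nT}e^{-3(nT+2)/4}\le1/4$. □

## Proof of Theorem 2

*Proof.* (a) Let $d=nT$ and $D_t=[0,d+1]^n$, and let the cost be the sum of all $d$ coordinates. A disruption in period $t$ consists of a uniform index $i\in\{1,\dots,n\}$ and an independent demand

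$$a=\begin{cases}d+1&\text{with probability }\epsilon/(Tp_t),\\ 1&\text{with probability }2\rho\epsilon/(Tp_t),\\ 0&\text{otherwise.}\end{cases}$$

Set $f_t=a-x_{t,i}$. The all-ones plan has risk $\epsilon$, so $z^*(\epsilon)\le d$.

Program $\mathcal{RP}^{\mathbf N}$ sets each coordinate to its largest observed demand, or to zero if there is none. A coordinate equal to zero contributes $(2\rho+1)\epsilon/d$ to the risk. A $\rho$-close solution therefore has fewer than $d/2$ zero coordinates, so more than $d/2$ positive demands were observed. Its cost is at most $d$, so all these demands equal $1$.

Given the past, and whatever period is sampled, a positive demand equals $1$ with probability $1-1/(2\rho+1)$. The first $\lceil d/2\rceil$ positive demands thus exist and all equal $1$ with probability at most

$$\Big(1-\frac1{2\rho+1}\Big)^{d/2}\le\exp\Big(-\frac d{4\rho+2}\Big).$$

(b) Give each period one variable in $[0,2]$, with unit cost, that must cover a random demand. In period $s$ the demand is $1$ with probability $2\rho\epsilon/p_s$. In period $t$ it is $2$ with probability $\epsilon/p_t$. All other demands are zero. Covering period $s$ alone shows that $z^*(\epsilon)\le1$.

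A $\rho$-close solution requires a positive observation in period $s$ and none in period $t$. With $\xi=\epsilon(N_t+1)/p_t$, this event has probability at most

$$\frac{2\rho\epsilon N_s}{p_s}\,e^{-\epsilon N_t/p_t}\le\frac{2\rho\epsilon N_s}{p_s}\,e^{1-\xi}\le\frac{2\rho\epsilon N_s}{p_s\,\xi}\le2\rho\,\frac{p_t(N_s+1)}{p_s(N_t+1)}.$$

Here we used $\epsilon\le p_t$ and $\xi\le e^{\xi-1}$. □

## Proof of Theorem 3

*Proof.* *Size.* The bound on the number of batches follows from $\alpha_t\ge1/T$. The expected number of observations is

$$\frac{\kappa L}\epsilon\sum_tp_t\sum_{j=0}^{\lceil\log_2(1/\alpha_t)\rceil}2^j\le\frac{4\kappa L}\epsilon\sum_t\frac{p_t}{\alpha_t}\le\frac{4\kappa LH}\epsilon.$$

Since $1+\lceil\log_2T\rceil\le T$ and $L\le2e^\kappa\Lambda$, we also have

$$|I|\le2T^2e^\kappa\Lambda. \tag{6}$$

*Cost.* On the event of Lemma 9, set $(w_{i(t)},y_{i(t)})=(x^*_t,1)$ and all other variables to zero. This point is feasible for $\mathcal{HP}$ and has value $z^*(\epsilon)$. The optimal $y$ of $\mathcal{HP}$ is feasible for (2), so the value of (2) is also at most $z^*(\epsilon)$. By convexity, $\bar x$ is a plan and $h(\bar x)\le z^*(\epsilon)$.

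*Risk of the points $u_i$.* Let $\sigma=2+(2n+6\Lambda)/\kappa$. Fix $i\in I_t$ and condition on all other batches. Let $W$ be the feasible set of $\mathcal{HP}$ with $\hat C_i$ replaced by $\hat D_t$. Let $B(w,y)=(A_tw_i,y_i)\in\mathbb R^{n+1}$, and define the convex cone

$$K(\delta)=\{(0,0)\}\cup\{(ya,y):y>0,\ \varphi_t(a,\delta)\le0\}.$$

On $W$, we have $B(w,y)\in K(\delta)$ exactly when $y_i=0$ or $f_t(w_i/y_i,\delta)\le0$. This is a closed condition, because $D_t$ is compact and $f_t$ is lower semicontinuous.

Thus $\mathcal{HP}$ has the form in Lemma 8, with $\lambda=\kappa p_t/\pi_i$, and with $v=V_t(u_i)$ if $y_i>0$ and $v=0$ otherwise. Taking $\eta=\sigma\pi_i/p_t$ and removing the conditioning gives

$$\mathbb P\big(\mathcal{HP}\text{ is feasible},\ y_i>0,\ p_tV_t(u_i)>\sigma\pi_i\big)\le2^{n+1}e^{-\kappa-n-3\Lambda}.$$

By (6), the sum of these probabilities over $i\in I$ is at most $4T^2\Lambda e^{-3\Lambda}=\beta^2\Lambda e^{-\Lambda}\le\beta/2$. So, with probability at least $1-\beta$, the event of Lemma 9 holds and

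$$p_tV_t(u_i)\le\sigma\pi_i\quad\text{whenever }i\in I_t\text{ and }y_i>0. \tag{7}$$

*Rounding.* Let $S=\{i:\theta_i>0\}$. Program (2) has $T+m+1$ constraints besides nonnegativity, so $|S|\le T+m+1$.

From each nonempty set $S\cap I_t$, $t=1,\dots,T$, select a batch of least price. Its price is at most $\sum_{i\in I_t}\theta_i\pi_i$, so the $T$ selected prices total at most $4\epsilon$. At most $m+1$ batches of $S$ remain, each of price at most $\epsilon$. Hence $\sum_{i\in S}\pi_i\le(m+5)\epsilon$.

By convexity, $f_t(\bar x_t,\delta)>0$ implies $f_t(u_i,\delta)>0$ for some $i\in S\cap I_t$. Together with (7), this yields

$$V(\bar x)\le\sum_t\sum_{i\in S\cap I_t}p_tV_t(u_i)\le\sigma\sum_{i\in S}\pi_i\le(m+5)\sigma\epsilon.\qquad\square$$

## Proof of Theorem 4

*Proof.* Let $r=\lfloor(m-1)/2\rfloor$ and $r'=\lfloor n/2\rfloor$, and put

$$j=\min\{r+1,\lceil\tau/\ln(T/m)\rceil\},\qquad j'=\min\{r'+1,\lceil\tau/\ln2\rceil\},\qquad\epsilon=\frac{jj'}{nT}.$$

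Note that $r+1\le T-1$ and $r'+1\le n$.

*The instance $\mathcal I_0$.* Take $p_t=1/T$. For $t<T$, let $x_t=(\nu_t,\zeta_t)\in[0,1]\times[0,1]^n$. The magnitude is a uniform index $i\in\{1,\dots,n\}$, and $f_t=\zeta_{t,i}$. Thus $V_t$ is the fraction of coordinates of $\zeta_t$ that are positive. The pieces of $h_t$ are zero and

$$\nu_t-\sum_{i\notin Z'}\zeta_{t,i},\qquad Z'\subseteq\{1,\dots,n\},\ |Z'|=r'. \tag{8}$$

In the last period, let $x_T\in[-T^m,T^m]^{2r+1}$ and $f_T\equiv0$. For $Z\subseteq\{1,\dots,T-1\}$ with $|Z|=r$, let $c_Z\ge0$ be the coefficient vector of the polynomial $s\mapsto\prod_{z\in Z}(s+z)^2$. The pieces of $h_T$ are zero and

$$1-\langle c_Z,x_T\rangle. \tag{9}$$

Let $a_t=(1,-t,(-t)^2,\dots,(-t)^{2r})$. The coupling constraints are the $2r+1\le m$ inequalities $x_T\le\sum_{t<T}\nu_ta_t$, padded with a trivial one if necessary. The number

$$\langle c_Z,a_t\rangle=\prod_{z\in Z}(z-t)^2$$

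is zero for $t\in Z$ and at least one otherwise.

*Condition (i) of Lemma 10.* In a zero-cost plan, for every $Z$,

$$1\le\langle c_Z,x_T\rangle\le\sum_{t<T,\ t\notin Z}\nu_t\langle c_Z,a_t\rangle.$$

So the support of $\nu$ lies in no set of size $r$, and $\nu_t>0$ in at least $r+1$ periods. In each such period, (8) forces at least $r'+1$ coordinates of $\zeta_t$ to be positive. The risk is therefore at least $\rho_1\epsilon$, where

$$\rho_1=\frac{r+1}j\cdot\frac{r'+1}{j'}\ge\rho_0.$$

The last inequality uses $r+1\ge m/2$ and $r'+1\ge n/2$.

*The instance $\mathcal I$.* Choose uniformly random sets $Y\subseteq\{1,\dots,T-1\}$ of size $j$ and $Y'\subseteq\{1,\dots,n\}$ of size $j'$. Delete the pieces (9) with $Z\supseteq Y$ and the pieces (8) with $Z'\supseteq Y'$.

If $j=r+1$, no piece (9) is deleted. Otherwise a fixed one is deleted with probability at most $(r/(T-1))^j\le(m/T)^j\le e^{-\tau}$. Likewise, either no piece (8) is deleted, or a fixed one is deleted with probability at most $2^{-j'}\le e^{-\tau}$. Recall that $e^{-\tau}=1/(4Q+4)$.

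*Condition (ii).* For $t\in Y$, let $\nu_t=1$ and let $\zeta_t$ be the indicator vector of $Y'$. For the other $t<T$, let $x_t=0$. Finally, let $x_T=\sum_{t\in Y}a_t$, which lies in $D_T$ and satisfies the coupling constraints.

Every surviving $Z$ omits an element of $Y$, so $\langle c_Z,x_T\rangle\ge1$. Every surviving $Z'$ omits an element of $Y'$, so (8) is nonpositive. This plan has cost zero and risk $\epsilon$, and Lemma 10 applies. □

## Proof of Corollary 5

*Proof.* Take $\beta=1/2$ and $\kappa=\Lambda$ in Algorithm 1. Write $\mathcal{HP}$ with bounded epigraph variables $z_i\ge y_ih_t(w_i/y_i)$. The proof of Theorem 3 is unchanged, since Lemma 8 permits additional variables. At the optimum, $z_i/y_i=h_t(u_i)$ whenever $y_i>0$, so Step 2 needs no further query. The effort is $O(T^{c+2}\ln^2T)$, which is at most $T^C$ for large $T$. Now (4) gives the upper bound.

For the lower bound, take $Q=T^C$ in Theorem 4. For large $T$ we have $\tau\le(C+1)\ln T$, and also $\ln(T/m)\ge\gamma\ln T$. The first factor of $\rho_0$ is then $\Omega(m)$, and the second is $\Omega(1+n/\ln T)$. □

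## Proof of Theorem 6

*Proof.* (a) Cover $[0,1]^k$ by $G^k$ closed cubes of side $1/G$. For each batch $i\in I_t$ and each pair of cubes $(c,c')$, let $u(i,c,c')$ solve

$$\min\{h_t(u):u\in C_i,\ E_tu\in c,\ F_tu\in c'\},$$

if this program is feasible.

Let $\sigma'=8+2n/\kappa$. By Lemma 8 with $s=n$, together with (6), the probability that one of these solutions has $p_tV_t(u)>\sigma'\pi_i$ is at most

$$G^{2k}|I|\,2^ne^{-4\kappa-n}\le2T^2\Lambda G^{2k}e^{-3\kappa}\le2T^2\Lambda e^{-3\Lambda}\le\beta/2.$$

Choose cubes $c_0,\dots,c_T$ and batches $i_t\in I_t$, with $\sum_t\pi_{i_t}\le4\epsilon$, to minimize the total cost of the points $x_t=u(i_t,c_{t-1},c_t)$. All prices are multiples of $2^{-\lceil\log_2T\rceil}\epsilon$, so the accumulated price takes at most $8T+1$ values. The choice is therefore a shortest-path problem on the states (period, cube, accumulated price).

Lemma 9 does not involve the coupling constraints. On its event, the batches $i(t)$ and cubes containing the inventories of $x^*$ form a path of cost at most $z^*(\epsilon)$. So, with probability at least $1-\beta$, we have $h(x)\le z^*(\epsilon)$ and $V(x)\le4\sigma'\epsilon$. Finally, $F_tx_t$ and $E_{t+1}x_{t+1}$ both lie in $c_t$.

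(b) Identify the periods with the leaves, from left to right, of a complete $R$-ary tree of depth $d$. Write $v1,\dots,vR$ for the children of node $v$. Give each non-root node a variable $\nu_v\in[0,1]$, and set $\nu=1$ at the root.

Let $x_t$ hold copies of the $Rd$ variables belonging to the children of the proper ancestors of leaf $t$. The periods holding a given variable are consecutive. Equating copies in adjacent periods is thus a system (5) with $k=Rd$, after padding with zero rows.

Let $p_t=1/T$, and let $f_t$ be the variable of leaf $t$. The risk is then the fraction of leaves that are positive. The pieces of $h_t$ are zero and

$$\nu_v-\sum_{i\notin Z}\nu_{vi},$$

for every proper ancestor $v$ of $t$ and every $Z\subseteq\{1,\dots,R\}$ with $|Z|=R/2$. In a zero-cost plan, each positive internal node has more than $R/2$ positive children. The risk is therefore at least $(R/2)^d/T$.

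Choose $Y\subseteq\{1,\dots,R\}$ uniformly with $|Y|=j$, and delete the pieces with $Z\supseteq Y$. A fixed piece is deleted with probability at most $2^{-j}\le1/(4Q+4)$. Set $\nu_v=1$ if the path to $v$ uses only labels in $Y$, and $\nu_v=0$ otherwise. After the deletions, this plan has cost zero and risk $\epsilon=j^d/T$. Lemma 10 applies with $\rho_1=(R/(2j))^d$. □

## Proof of Corollary 7

*Proof.* Let $V^{\mathrm{mult}}(x)$ be the probability of failure in the multiple-disruption model. With $p_t=\mu_t/\mu$, the quantity $\mu V(x)$ is the expected number of disrupted periods in which $f_t>0$. That number never exceeds $\ell$, so

$$V^{\mathrm{mult}}(x)\le\mu V(x)\le\ell\,V^{\mathrm{mult}}(x).$$

Every plan with $V^{\mathrm{mult}}\le\epsilon$ thus has $V\le\ell\epsilon/\mu$. By Theorem 3, with probability at least $1-\beta$ the output costs no more than any such plan, and $V^{\mathrm{mult}}(\bar x)\le\mu V(\bar x)\le\ell\rho\epsilon$. The bound on the number of observations follows from $\mu\le\ell$ and $H\le T$. □
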